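\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\allowdisplaybreaks

\title{A direct proof of the chi-square limit for parametric tests\\
based on sample spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric hypothesis can be tested by comparing a convex sum-function of
disjoint $m$-step spacings with its minimum over the model. Singh and Misra
obtained a chi-square limit for this test under the null hypothesis, and a
non-central chi-square limit under local alternatives, by building on the
asymptotic theory of generalised spacings estimators. We give a direct proof,
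under the same assumptions, which treats fixed and growing $m$ together. A
second moment calculation reduces the gradient of the criterion to a sum of
independent variables. Lindeberg's theorem and Le Cam's third lemma then give
the result. No limit theorem for spacings or for spacings estimators is used.

\medskip\noindent
\textit{Keywords:} Asymptotic distribution, contiguity, generalised spacings
estimator, hypothesis test, sample spacings.
\end{abstract}

\section{Introduction}

Consider a random sample $X_1,\ldots,X_n$ from $F_\eta$, an unknown member of a
family $\{F_\theta:\theta\in\Theta\subseteq\R^p\}$ of distribution functions
on the line with densities $f_\theta$. Write $X_{i:n}$ for the order
statistics, with $X_{0:n}=-\infty$ and $X_{n+1:n}=\infty$. Choose a step
$m=o(n)$. We follow Singh and Misra (2021) in taking $M=(n+1)/m$ to be an
integer. A convex function $\phi$ on $(0,\infty)$ then defines the criterion
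\begin{equation}\label{S}
S_n(\theta)=\frac1M\sum_{j=1}^M\phi\bigl(MD_j(\theta)\bigr),\qquad
D_j(\theta)=F_\theta(X_{jm:n})-F_\theta(X_{(j-1)m:n}).
\end{equation}

Estimation by minimising \eqref{S} goes back to Cheng and Amin (1983) and
Ranneby (1984), who took $m=1$ and $\phi=-\log$. Asymptotic normality of the
minimiser for general $\phi$ is due to Ghosh and Jammalamadaka (2001) when
$m=1$, and to Ekstr\"om et al.\ (2020) for higher order spacings. For testing
$\eta=\theta_0$, Ekstr\"om (2013) showed that, when $m=1$, a multiple of
$S_n(\theta_0)-\inf S_n$ has the chi-square limits familiar from likelihood
theory. The main result of Singh and Misra (2021) extends this to fixed $m$
(their Theorem~2) and to $m\to\infty$ (their Theorem~3).

Their proof, the only one we know for general $m$, is a chain of three
theorems. The chi-square limit is deduced from a multiparameter normal limit
for the estimator. That limit is obtained by adapting the proof of Theorem~2 of
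Ekstr\"om et al.\ (2020), which is called on for the gradient, the Hessian and
the third derivatives of $S_n$. Local alternatives require, in addition, that
the normal limit persist when the true parameter moves with $n$.

The aim of this paper is to replace the whole chain by one elementary argument.
The derivatives of $S_n$ are awkward because they involve averages of the score
over \emph{random} cells. We show that fixed cells can be used instead. The
error is a martingale plus a sum over every $m$th point of a Poisson process,
and both parts are controlled by their second moments. All calculations are
made at the single parameter value $\theta_0$, and the normal limit of the
estimator comes out as a by-product.

The remaining devices are borrowed. The gamma representations of spacings are
classical (Le Cam 1958; Pyke 1965), as is the density comparison in
\eqref{compare} (cf.\ Diaconis and Freedman 1987). Coupling an exchangeable
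linear statistic with an independent one is the method of H\'ajek (1961). For
$m=1$, Guttorp and Lockhart (1988) approximated the log likelihood ratio by a
linear function of the spacings; see also Lockhart (2016, Section~5). Deriving
test limits from a quadratic approximation follows Chernoff (1954).

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm for
Lebesgue measure, and $\chi^2_p(\delta)$ is the chi-square law with $p$ degrees
of freedom and non-centrality $\delta$. The arrows $\pto$ and $\dto$ indicate
convergence in probability and in distribution.

Section~2 states the results, and Section~3 comments on their scope. The
Appendix contains the proofs.

\section{Tests for Univariate Distributions}

Fix $\theta_0\in\Theta$ and consider $H_0:\eta=\theta_0$. Let $\zeta$ be the
mean of $m$ independent standard exponential variables $\xi_1,\ldots,\xi_m$,
and put
\begin{equation}\label{const}
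\mu=\E\,\zeta\phi'(\zeta),\quad b=\E\,\zeta^2\phi''(\zeta),\quad
\psi(w)=w\{\phi'(w)-\mu\},\quad
\sigma_m^2=\frac{m\,\E\,\psi(\zeta)^2}{b^2}.
\end{equation}
All of these depend on $m$, and $\E\psi(\zeta)=0$. Expanding the square gives
\[
b^2\sigma_m^2=m\operatorname{Var}\{\zeta\phi'(\zeta)\}+(2m+1)\mu^2
-2m\mu\,\E\,\zeta^2\phi'(\zeta),
\]
so $\sigma_m^2$ is the constant $\sigma^2_{\phi,m}$ of Singh and Misra (2021).
Their test rejects for large values of
\[
\tilde T_n=\frac{2n}{b\,\sigma_m^2}
\Bigl\{S_n(\theta_0)-\inf_{\theta\in\Theta}S_n(\theta)\Bigr\}.
\]

Let $U_i=F_{\theta_0}(X_i)$. Under $F_\theta$ these variables have density
$g_\theta=(f_\theta/f_{\theta_0})\circ F_{\theta_0}^{-1}$ on $(0,1)$. Write
$\ell$ and $K$ for the gradient and the Hessian of $\theta\mapsto g_\theta$ at
$\theta_0$. Thus $\ell$ is the score, and $I=\int_0^1\ell\ell^\top$ is the
Fisher information at $\theta_0$.

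\subsection{Main Results}

We keep the labels (A1)--(A7) of Singh and Misra (2021), but list only the part
of each assumption that we use. Here $\Theta_0$ is a small ball centred at
$\theta_0$.
\begin{itemize}
\item[(A1)] The set $\{f_\theta>0\}$ does not depend on $\theta$, and
$\Theta_0\subseteq\Theta$.
\item[(A2)] $F_\theta(x)$ is continuous in $\theta$.
\item[(A3)] $\phi$ is strictly convex and of class $C^3$. The variance of
$\xi_1\phi'(\zeta)$ is finite, and $\E\,\xi_1^2\phi''(\zeta)$ is finite and
bounded away from zero.
\item[(A4)] $F_{\theta_0}^{-1}$ is continuous, and the first three
$\theta$-derivatives of $f_\theta(x)$ are continuous in $(x,\theta)$, for
$\theta\in\Theta_0$ and $0<F_{\theta_0}(x)<1$.
\item[(A5)] $\ell\in L^2(0,1)$, $K\in L^1(0,1)$, and $I$ is positive definite.
\item[(A6)] $|\phi(w)|\le C(w^{-C}+w^C)$ for some constant $C$.
\item[(A7)] For every sample, the third partial derivatives of
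$\theta\mapsto\phi(MD_j(\theta))$ are bounded in absolute value on $\Theta_0$
by $H(MD_j(\theta_0))$, where $\E H(\zeta)\le C<\infty$.
\end{itemize}
The function $H$ and the bounds in (A3) and (A7) are understood not to depend
on $n$. We suppose throughout that either $m$ is fixed, or $m\to\infty$ with
$m=o(n)$ and $\sigma_m^2\to1$. In both cases we write
$\sigma^2=\lim_n\sigma_m^2$. The first theorem contains Theorems~2 and~3 of
Singh and Misra (2021).

\begin{thm}\label{main}
Assume (A1)--(A7), and let $\hat\theta_n$ be a minimiser of $S_n$ over $\Theta$
that is consistent under $H_0$. Then, as $n\to\infty$,
\begin{itemize}
\item[(a)] $\tilde T_n\dto\chi_p^2$ under $H_0$;
\item[(b)] $\tilde T_n\dto\chi_p^2(\sigma^{-2}\Delta^\top I\Delta)$ under
$\eta_n=\theta_0+\Delta/\sqrt n$, for each $\Delta\in\R^p$;
\item[(c)] $\sqrt n(\hat\theta_n-\eta_n)\dto N(0,\sigma^2I^{-1})$ under
$\eta_n$, including the case $\Delta=0$.
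\end{itemize}
\end{thm}

It follows in a few lines from a joint expansion of the criterion and the log
likelihood ratio. Set
\[
Q_n(t)=\frac nb\bigl\{S_n(\theta_0+t/\sqrt n)-S_n(\theta_0)\bigr\},\qquad
\Lambda_n=\sum_{i=1}^n\log g_{\eta_n}(U_i),\qquad
L_n=\frac1{\sqrt n}\sum_{i=1}^n\ell(U_i).
\]

\begin{thm}\label{expansion}
Assume (A1)--(A7). Under $H_0$ there are random vectors $Z_n$ such that
\begin{align}
Q_n(t)&=-t^\top Z_n+\tfrac12t^\top It+o_p(1)|t|^2+O_p(n^{-1/2})|t|^3,
\label{Q}\\
\Lambda_n&=\Delta^\top L_n-\tfrac12\Delta^\top I\Delta+o_p(1),\label{LAN}\\
\begin{pmatrix}Z_n\\L_n\end{pmatrix}&\dto
N\left(0,\begin{pmatrix}\sigma^2I&I\\I&I\end{pmatrix}\right).\label{CLT}
\end{align}
The factors $o_p(1)$ and $O_p(n^{-1/2})$ in \eqref{Q} are uniform over all $t$
with $\theta_0+t/\sqrt n\in\Theta_0$.
\end{thm}

The points $U_{m:n},U_{2m:n},\ldots$ cut $(0,1)$ into cells $J_1,\ldots,J_M$.
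Let $W_j=MD_j(\theta_0)$, which is $M$ times the length of $J_j$. For an
integrable function $h$, write
\[
\bar h_j=\text{average of $h$ over }J_j,\qquad
h_j=\text{average of $h$ over }\bigl(\tfrac{j-1}M,\tfrac jM\bigr).
\]
The vector in Theorem~\ref{expansion} is
\begin{equation}\label{Z}
Z_n=-\frac{\sqrt n}{bM}\sum_{j=1}^M\psi(W_j)\bar\ell_j .
\end{equation}
The main step, Lemma~\ref{freeze}, replaces $\bar\ell_j$ by the constant
$\ell_j$, and the $W_j$ by independent copies of $\zeta$.

\subsection{Composite Null Hypothesis}

The same expansion applies to the hypothesis $R(\eta)=0$, where
$R:\R^p\to\R^r$ is continuously differentiable with derivative of rank $r$
(cf.\ Theorem~4 of Singh and Misra 2021).

\begin{cor}\label{composite}
Let the conditions of Theorem~\ref{main} hold at the true parameter $\theta_0$,
and let $R(\theta_0)=0$. If $\tilde\theta_n$ is a consistent minimiser of $S_n$
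over $\{\theta\in\Theta:R(\theta)=0\}$, then
\[
\frac{2n}{b\,\sigma_m^2}\bigl\{S_n(\tilde\theta_n)-S_n(\hat\theta_n)\bigr\}
\dto\chi_r^2 .
\]
\end{cor}

\section{Discussion}

Several of the original assumptions play no part in the proof. These include
the derivatives with respect to $x$ in (A4), the moment condition on $\phi'''$,
and finiteness of the information away from $\theta_0$. The lower bound on the
variance of $\xi_1\phi'(\zeta)$ is not used either, so the case $m=1$,
$\phi=-\log$, in which this variance is zero, is covered. The information
identities and the contiguity of the local alternatives are derived from the
assumptions.

The constant $\sigma^2$ has a simple meaning. By \eqref{CLT}, $Z_n$ is
asymptotically the likelihood score $L_n$ plus independent noise with
covariance $(\sigma^2-1)I$. Hence $\sigma^2\ge1$, and the noise is what reduces
the non-centrality parameter in Theorem~\ref{main}(b).

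We have not considered the variants in Singh and Misra (2021) that use two
convex functions or multivariate nearest neighbour balls.

\section*{Appendix}

Take $\theta_0=0$. Probabilities refer to $H_0$ unless stated otherwise, $n$ is
large, and $C$ denotes constants that do not depend on $n$.

Let $\zeta_1,\zeta_2,\ldots$ be independent copies of $\zeta$, with partial
sums $\tau_j$ and $\tau_0=0$. The vector $(W_1,\ldots,W_M)/M$ is
Dirichlet$(m,\ldots,m)$. So, on an enlarged probability space, we may write
$W_j=M\zeta_j/\tau_M$. The law of $(W_j)_{j\le M}$ is also that of
$(\zeta_j)_{j\le M}$ given $\tau_M=M$. Put $k=\lfloor3M/4\rfloor$ and let $p_j$
be the gamma density of $\tau_j$. The density of $(W_1,\ldots,W_k)$ relative to
that of $(\zeta_1,\ldots,\zeta_k)$ is then $p_{M-k}(M-w_1-\cdots-w_k)/p_M(M)$.
By Stirling's formula, $\max p_{M-k}$ and $p_M(M)$ both have exact order
$\sqrt{m/M}$. Therefore
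\begin{equation}\label{compare}
\PP\{(W_1,\ldots,W_k)\in A\}\le C\,\PP\{(\zeta_1,\ldots,\zeta_k)\in A\}
\quad\text{for all Borel sets }A.
\end{equation}

Put $\kappa(z)=\min(m,1+1/z)$. We call a function $\gamma\ge0$, which may
depend on $n$, a \emph{weight} if the variables $\gamma(\zeta)$ are uniformly
integrable and $\E\,\kappa(\zeta)\gamma(\zeta)\le C$.

\begin{lemma}\label{moments}
The numbers $\mu$, $b$ and $1/b$ are bounded, and
$m\,\E(\zeta-1)\psi(\zeta)=b$. The functions $m\psi^2$, $|\psi|$ and
$w^2\phi''(w)$ are weights.
\end{lemma}

\begin{proof}
Since $\E(\xi_1^2\mid\zeta)=2m\zeta^2/(m+1)$, (A3) gives
$\E\psi(\zeta)^2<\infty$, $b<\infty$ and $1/b\le C$. Integrating
$\phi''=(\phi'-\mu)'$ by parts against the gamma density gives
\begin{equation}\label{parts}
\E\,\zeta^{i+2}\phi''(\zeta)
=\E\bigl[\{m(\zeta-1)-i-1\}\zeta^i\psi(\zeta)\bigr]
\end{equation}
whenever $\E(1+\zeta)\zeta^i|\psi(\zeta)|<\infty$; this condition makes the
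boundary terms vanish along suitable sequences. The case $i=0$ is the stated
identity. For fixed $m$ nothing more is needed, as $\kappa\le m$.

Let $m\to\infty$. By convexity, $\phi'(w)$ lies between the slopes of the
chords over $[w/2,w]$ and $[w,2w]$. With (A6) and smoothness at $1$, this gives
$|\phi'(w)-\phi'(1)|\le C|w-1|(w^{-C}+w^C)$. Each moment of $\zeta$, $1/\zeta$
and $\sqrt m|\zeta-1|$ is bounded for large $m$. Hence
$\mu=\phi'(1)+O(m^{-1/2})$, and each moment of $\sqrt m|\psi(\zeta)|$ is
bounded for large $m$. So $m\psi^2$ and $|\psi|$ are weights. By \eqref{parts}
with $i=\pm1$, $\E(\zeta+1/\zeta)\zeta^2\phi''(\zeta)\le C$. Since
$w^2\phi''(w)$ is bounded on compact subsets of $(0,\infty)$, it is a weight
too, and $b\le C$.
\end{proof}

We may regard $\tau_1,\tau_2,\ldots$ as every $m$th point of a Poisson process
$N$ of rate $m$.

\begin{lemma}\label{renewal}
If $c\in L^2(0,\infty)$ has bounded support, then
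$\E\bigl\{\sum_{j\ge1}c(\tau_j)-\int_0^\infty c\bigr\}^2\le5m\|c\|_2^2$.
\end{lemma}

\begin{proof}
The renewal density $\lambda=\sum_{j\ge1}p_j$ satisfies
\[
\lambda(t)=m\,\PP\{m\text{ divides }N(t)+1\}
=\sum_{\omega^m=1}\omega\,e^{-mt(1-\omega)} .
\]
Put $v=\lambda-1$. As $1-\cos(2\pi j/m)\ge8j^2/m^2$ for $|j|\le m/2$, we have
$|v(t)|\le V(t):=2\sum_{j\ge1}e^{-8j^2t/m}$. The function $V$ decreases and has
integral $m\pi^2/24\le m/2$, so $tV(t)\le m/2$. Also $\int V\lambda\le\int V$,
because $\int_0^t\lambda=\E\lfloor N(t)/m\rfloor\le t$. Thus
\[
\int|v|\le\frac m2,\qquad \int v^2\le\int V(\lambda+1)\le m,\qquad
\int t\,v(t)^2\,dt\le\frac{m^2}4 .
\]
Pairs of points $s<t$ have intensity $\lambda(s)\lambda(t-s)$, so the second
moment in question equals
\[
\int c^2\lambda+2\iint_{0<s<t}c(s)c(t)
\bigl\{v(t-s)+v(s)v(t-s)-v(t)\bigr\}\,ds\,dt .
\]
By $\lambda\le m$ and the Cauchy--Schwarz inequality, this is at most
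$\|c\|_2^2$ times $m+2\int|v|+2\int v^2+2(\int tv^2)^{1/2}\le5m$.
\end{proof}

\begin{lemma}\label{freeze}
\begin{itemize}
\item[(i)] If $\gamma$ is a weight, $q\in\{1,2\}$ and $h\in L^q(0,1)$, then
\[\sum_{j=1}^M\gamma(W_j)|\bar h_j-h_j|^q=o_p(M).\]
\item[(ii)] If $h\in L^2(0,1)$ and $\int h=0$, then
\[\sum_{j=1}^M\psi(W_j)\bar h_j
=\sum_{j=1}^M\psi(\zeta_j)h_j+o_p\bigl(\sqrt{M/m}\bigr).\]
The same holds with $1-w$ in place of $\psi(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use three properties of $\psi$, all shared by $1-w$: $\E\psi(\zeta)=0$,
$m\psi^2$ is a weight, and $\psi$ is Lipschitz on compact subsets of
$(0,\infty)$, uniformly in $n$.

\emph{Step 1: coupling.} The variables
$e_j=\sqrt m\{\psi(W_j)-\psi(\zeta_j)\}$ are exchangeable. We have $e_1\pto0$,
because $\sqrt m(W_1-\zeta_1)=O_p(M^{-1/2})$ and $\zeta_1^{\pm1}=O_p(1)$. By
\eqref{compare}, $e_1^2$ is uniformly integrable, so $\E e_1^2\to0$. In (ii) we
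have $\sum h_j=0$ and $\sum h_j^2\le M\|h\|_2^2$, whence
\[
\E\Bigl(\sum_j e_jh_j\Bigr)^2=(\E e_1^2-\E e_1e_2)\sum_jh_j^2=o(M).
\]
It remains to prove (i) and, for arbitrary $h\in L^2$,
\begin{equation}\label{goal}
\sum_j\psi(W_j)(\bar h_j-h_j)=o_p\bigl(\sqrt{M/m}\bigr).
\end{equation}

\emph{Step 2: independent cell lengths.} By splitting $h$ in two and using the
symmetry $u\mapsto1-u$, we may suppose that $h$ vanishes on
$\R\setminus(0,1/2)$. The terms with $j>k$ then vanish if
$W_1+\cdots+W_k>M/2$, an event whose probability tends to one. By
\eqref{compare}, it suffices to treat the sums over $j\le k$, with $W_j$
replaced by $\zeta_j$ and $\bar h_j-h_j$ replaced by
\[
d_j=a_{\zeta_j}(\tau_{j-1})-a_1(j-1),\qquad\text{where }\
a(x)=h(x/M),\quad a_z(x)=\frac1z\int_x^{x+z}a .
\]
The bound $|a_z(0)|^q\le(M/z)\int_0^{z/M}|h|^q$ gives $|d_1|^q=o_p(M)$. So the
term $j=1$ can be dropped from both sums.

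\emph{Step 3: proof of (i).} An interval that contains $\nu$ Poisson points
contains at most $\min(\nu,1+\nu/m)$ of $\tau_1,\tau_2,\ldots$. If its length
is $z$, it therefore contains at most $z\kappa(z)$ of them on average. By
Jensen's inequality and Fubini's theorem,
$\sum_{j\ge1}\E|a_z(\tau_j)|^q\le\kappa(z)\|a\|_q^q$. Likewise
$\sum_j|a_1(j)|^q\le\|a\|_q^q=M\|h\|_q^q$. Since $\zeta_j$ is independent of
$\tau_{j-1}$, we get
\begin{equation}\label{Lq}
\Bigl\{\frac1M\sum_{j=2}^k\E\,\gamma(\zeta_j)|d_j|^q\Bigr\}^{1/q}
\le C\|h\|_q .
\end{equation}
If $h$ is continuous on $\R$, the $d_j$ are bounded, and they tend to zero in
probability uniformly in $j$ because $\E(\tau_j-j)^2\le M$. The left side of
\eqref{Lq} then tends to zero by uniform integrability. It is a seminorm in
$h$, so by density and \eqref{Lq} it tends to zero for every $h\in L^q$. This
proves (i).

\emph{Step 4: proof of \eqref{goal}.} Put $c(x)=\E\,\psi(\zeta)a_\zeta(x)$.
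Since $\E\psi(\zeta)=0$, the variables $\psi(\zeta_j)d_j-c(\tau_{j-1})$,
$2\le j\le k$, are martingale differences. Their sum has variance $o(M/m)$, by
Step~3 with $\gamma=m\psi^2$. As $c$ vanishes beyond $M/2$ and
$\PP(\tau_k>M/2)\to1$, we are left with $\sum_{j\ge1}c(\tau_j)$. By
Lemma~\ref{renewal}, it is enough to show that
\[
\|c\|_2=o(\sqrt M/m)\qquad\text{and}\qquad
\int_0^\infty c=o\bigl(\sqrt{M/m}\bigr).
\]
Let $\delta(s)=\sup_{0\le t\le s}\|h(\cdot+t)-h\|_2$, the norm being taken over
$\R$. This function is bounded and tends to zero as $s\to0$. The uniform laws
on $[0,z]$ and $[0,1]$ differ by a signed measure of mass zero and total
variation at most $2|z-1|$. Hence
$\|a_z-a_1\|_2\le2|z-1|\sqrt M\,\delta((1+z)/M)$. Since
$c=\E\,\psi(\zeta)(a_\zeta-a_1)$,
\[
\|c\|_2\le2\sqrt M\;
\E\Bigl[|\psi(\zeta)|\,|\zeta-1|\,\delta\Bigl(\frac{1+\zeta}M\Bigr)\Bigr]
=o(\sqrt M/m).
\]
Here we used H\"older's inequality, $\E\psi(\zeta)^2\le C/m$,
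$\E(\zeta-1)^4\le C/m^2$ and bounded convergence. Finally, $a$ vanishes on the
negative half-line, so
$|\int_0^\infty a_z-\int a|\le\int_0^z|a|\le\sqrt{zM}\,\delta(z/M)$. Using
$\E\psi(\zeta)=0$ once more,
\[
\Bigl|\int_0^\infty c\Bigr|
\le\sqrt M\;\E\bigl[|\psi(\zeta)|\sqrt\zeta\,\delta(\zeta/M)\bigr]
=o\bigl(\sqrt{M/m}\bigr).\qedhere
\]
\end{proof}

The last lemma concerns only the model. It extracts the usual likelihood
regularity from (A7). Write
$\pi_\theta=\theta^\top\ell+\frac12\theta^\top K\theta$.

\begin{lemma}\label{taylor}
Let $J\subset(0,1)$ be an interval of length $w/M<1$, and let a bar denote the
average over $J$. For $\theta\in\Theta_0$,
\begin{equation}\label{cell}
\bigl|\phi(w\bar g_\theta)-\phi(w)-w\phi'(w)\bar\pi_\theta
-\tfrac12w^2\phi''(w)(\theta^\top\bar\ell)^2\bigr|\le CH(w)|\theta|^3 .
\end{equation}
Moreover $\int\ell=0$, $\int K=0$, and \eqref{LAN} holds.
\end{lemma}

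\begin{proof}
If the closure of $J$ lies in $(0,1)$, then $J$ is a possible value of the cell
$J_2$, and (A4) permits differentiation under the integral in
$\bar g_\theta$. So \eqref{cell} is Taylor's formula combined with (A7).
Sliding $J$ to an end of $(0,1)$, with $w$ and $\theta$ fixed, gives the
remaining cases.

Fix $w$ with $\phi'(w)\ne0$; strict convexity excludes at most one value. Put
$\beta_J=1+|\bar\ell|+|\bar K|^{1/2}$. For small $\beta_J|\theta|$,
\eqref{cell} says that
$\phi(w\bar g_\theta)=\phi(w+w\bar\pi_\theta)+O(\beta_J^3|\theta|^3)$. Now
$\phi$ has a Lipschitz inverse on a closed interval around $w$. The continuous
function $\theta\mapsto w\bar g_\theta$ starts at $w$, and it cannot reach the
ends of that interval while $\phi(w\bar g_\theta)$ stays close to $\phi(w)$.
Hence there are $\epsilon_w>0$ and $C_w$, independent of $J$ and $n$, such that
\begin{equation}\label{invert}
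|\bar g_\theta-1-\bar\pi_\theta|\le C_w\beta_J^3|\theta|^3
\qquad\text{whenever }\beta_J|\theta|<\epsilon_w .
\end{equation}
For one fixed $n$, split $(0,1)$ into two intervals to which \eqref{invert}
applies. Since $\int g_\theta=1$, we obtain $\int\pi_\theta=O(|\theta|^3)$,
that is, $\int\ell=0$ and $\int K=0$.

Next keep $w$ fixed, let $M\to\infty$ and shrink $J$ to a point. Then
\eqref{invert} holds almost everywhere without the bars, with
$\beta=1+|\ell|+|K|^{1/2}$ in place of $\beta_J$. So, where $\beta|\theta|$ is
small,
\[
\log g_\theta=\theta^\top\ell+\tfrac12\theta^\top(K-\ell\ell^\top)\theta
+O(\beta^3|\theta|^3).
\]
As $\beta\in L^2$, we have $\max_i\beta(U_i)=o_p(\sqrt n)$ and hence
$\sum_i\beta(U_i)^3=o_p(n^{3/2})$. Put $\theta=\Delta/\sqrt n$ and sum over the
sample. The law of large numbers gives \eqref{LAN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{expansion}]
Sum \eqref{cell} over the cells. We may replace $w\phi'(w)$ by $\psi(w)$,
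because $\sum_jW_j\bar h_j=M\int h$ vanishes for $h=\pi_\theta$. By
\eqref{compare} and (A7), $\E H(W_j)\le C$. With $Z_n$ as in \eqref{Z}, this
gives
\[
Q_n(t)=-t^\top Z_n+\frac{t^\top B_nt}{2b}+O_p(n^{-1/2})|t|^3,\qquad
B_n=\frac1M\sum_j\bigl\{W_j^2\phi''(W_j)\bar\ell_j\bar\ell_j^\top
+\psi(W_j)\bar K_j\bigr\}.
\]
By Lemma~\ref{freeze}(i) and the Cauchy--Schwarz inequality, removing the bars
changes $B_n$ by $o_p(1)$. The coefficients are then deterministic, and (A5)
gives
\begin{equation}\label{coeff}
\frac1M\sum_j\ell_j\ell_j^\top\to I,\qquad \frac1M\sum_j|K_j|\le C,\qquad
\max_j\bigl(|\ell_j|^2+|K_j|\bigr)=o(M).
\end{equation}
Apply the weak law for weighted sums of independent, uniformly integrable
variables to each half of the sum, and transfer it to the $W_j$ by
\eqref{compare} and exchangeability. This yields $B_n=bI+o_p(1)$, which proves
\eqref{Q}.

We have \eqref{LAN} from Lemma~\ref{taylor}. For \eqref{CLT}, we first claim
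that
\begin{equation}\label{score}
\frac1{\sqrt n}\sum_{i=1}^nh(U_i)=\sqrt{\frac mM}\sum_{j=1}^M(1-\zeta_j)h_j
+o_p(1)\qquad\text{if }h\in L^2,\ \int h=0 .
\end{equation}
Both normalised sums are linear in $h$ and have second moment at most
$\|h\|_2^2$. By density it suffices to take $h=\mathbf 1_{(0,s]}-s$. Given the
cells, the $m-1$ observations inside the cell containing $s$ are independent
and uniform on it. Hence $\sum_ih(U_i)=m\sum_j\bar h_j+O_p(\sqrt m)$. Since
$\sum_j\bar h_j=\sum_j(1-W_j)\bar h_j$ and $m=o(n)$, Lemma~\ref{freeze}(ii)
gives \eqref{score}.

By Lemma~\ref{freeze}(ii) and \eqref{score},
\[
\begin{pmatrix}Z_n\\L_n\end{pmatrix}
=\frac1{\sqrt M}\sum_{j=1}^MY_j\otimes\ell_j+o_p(1),\qquad
Y_j=\sqrt m\begin{pmatrix}-\psi(\zeta_j)/b\\1-\zeta_j\end{pmatrix}.
\]
The $Y_j$ are independent, identically distributed and centred. By
Lemma~\ref{moments}, $|Y_1|^2$ is uniformly integrable and $Y_1$ has covariance
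matrix $\bigl(\begin{smallmatrix}\sigma_m^2&1\\1&1\end{smallmatrix}\bigr)$.
Together with \eqref{coeff}, this verifies Lindeberg's condition and gives
\eqref{CLT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\hat t=\sqrt n\,\hat\theta_n$. By consistency and \eqref{Q},
\[
0\ge Q_n(\hat t)=-\hat t^\top Z_n+\tfrac12\hat t^\top I\hat t
+o_p(1)|\hat t|^2,
\]
so $\hat t=O_p(1)$. Uniformly on bounded sets,
\begin{equation}\label{square}
2Q_n(t)=|I^{1/2}t-I^{-1/2}Z_n|^2-|I^{-1/2}Z_n|^2+o_p(1).
\end{equation}
The inequality $Q_n(\hat t)\le Q_n(I^{-1}Z_n)$ now gives
\begin{equation}\label{final}
\hat t=I^{-1}Z_n+o_p(1),\qquad
\tilde T_n=-\frac{2Q_n(\hat t)}{\sigma_m^2}
=\bigl|\sigma^{-1}I^{-1/2}Z_n\bigr|^2+o_p(1).
\end{equation}
By \eqref{LAN} and \eqref{CLT}, $(Z_n,\Lambda_n)$ has a joint normal limit. In
that limit the mean of the last coordinate is minus half its variance, and its
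covariance with the first block is $I\Delta$. In this situation Le Cam's first
and third lemmas (van der Vaart 1998, Examples~6.5 and~6.7) state that $o_p(1)$
terms remain $o_p(1)$ under $\eta_n$, and that the limit law of $Z_n$ is
shifted by that covariance. So under $\eta_n$ both relations in \eqref{final}
hold and $Z_n\dto N(I\Delta,\sigma^2I)$. This proves (b) and (c), and (a) is
the case $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{composite}]
Since $Q_n(\sqrt n\,\tilde\theta_n)\le0$, the preceding argument gives
$\sqrt n\,\tilde\theta_n=O_p(1)$. By the implicit function theorem, the sets
$\{t:R(t/\sqrt n)=0\}$ converge, on bounded regions, to the kernel
$\mathcal T$ of $R'(0)$. By \eqref{square}, the statistic is, up to $o_p(1)$,
the squared distance from $\sigma^{-1}I^{-1/2}Z_n$ to $I^{1/2}\mathcal T$. This
vector is asymptotically standard normal, and the subspace has
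codimension~$r$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cheng RCH, Amin NAK (1983) Estimating parameters in continuous univariate
distributions with a shifted origin. \emph{J R Stat Soc B} 45:394--403.

Chernoff H (1954) On the distribution of the likelihood ratio.
\emph{Ann Math Stat} 25:573--578.

Diaconis P, Freedman D (1987) A dozen de Finetti-style results in search of a
theory. \emph{Ann Inst H Poincar\'e Probab Stat} 23:397--423.

Ekstr\"om M (2013) Powerful parametric tests based on sum-functions of
spacings. \emph{Scand J Stat} 40:886--898.

Ekstr\"om M, Mirakhmedov SM, Jammalamadaka SR (2020) A class of asymptotically
efficient estimators based on sample spacings. \emph{TEST} 29:617--636.

Ghosh K, Jammalamadaka SR (2001) A general estimation method using spacings.
\emph{J Stat Plan Inference} 93:71--82.

Guttorp P, Lockhart RA (1988) On the asymptotic distribution of quadratic forms
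in uniform order statistics. \emph{Ann Stat} 16:433--449.

H\'ajek J (1961) Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Ann Math Stat} 32:506--523.

Le Cam L (1958) Un th\'eor\`eme sur la division d'un intervalle par des points
pris au hasard. \emph{Publ Inst Stat Univ Paris} 7:7--16.

Lockhart RA (2016) Inefficient best invariant tests. arXiv:1608.05994.

Pyke R (1965) Spacings. \emph{J R Stat Soc B} 27:395--449.

Ranneby B (1984) The maximum spacing method. An estimation method related to
the maximum likelihood method. \emph{Scand J Stat} 11:93--112.

Singh R, Misra N (2021) Some parametric tests based on sample spacings.
arXiv:2102.05832.

van der Vaart AW (1998) \emph{Asymptotic Statistics}. Cambridge University
Press.
\endgroup

\end{document}
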